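# CORFI: Sharp High-Dimensional Inference for Correlated Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-response regression, the sparse singular value decomposition (SVD) of the coefficient matrix describes how features act on responses through a few latent factors. The existing inference method for these factors, SOFARI, needs nearly uncorrelated factors, singular values separated by fixed ratios, and sparsity in both features and responses. We propose core-based factor inference (CORFI), which first debiases a small compressed matrix and then takes its SVD. It gives asymptotically normal estimators of left factors, singular values and right factors, without an orthogonality condition or sample splitting. For Gaussian designs, bounded rank and singular values bounded away from zero, it requires only that $s_u\log p=o(\sqrt n)$, that $\min\{s_v\log q,\sqrt q\}=o(\sqrt n)$, and that the singular value gap be of larger order than $n^{-1/2}$. Here $s_u$ of the $p$ features and $s_v$ of the $q$ responses are active. In particular, response sparsity is unnecessary when $q=o(n)$. Matching lower bounds show that these three orders are sharp in the usual sparsity regimes, and determine the minimax rate jointly in sparsity, signal strength and gap.

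## 1 Introduction

When several responses are predicted from common features, a standard model is
$$Y=XC+E,\qquad C=LDV^\top=\sum_{j=1}^r d_jl_jv_j^\top. \tag{1}$$
Here $Y$ is $n\times q$, the design $X$ is $n\times p$, $E$ is noise, and the second identity is the SVD, with $d_1\ge\dots\ge d_r>0$. The left factor vector $u_k=d_kl_k$ gives the weights of the features in the $k$th latent factor, and $v_k$ gives its effects on the responses. Estimation under sparsity was studied by Bunea et al. (2012), Ma et al. (2014) and Uematsu et al. (2019). Our concern is inference.

The closest work is SOFARI (Zheng, Zhou, Fan and Lv, 2025). Its main results, Theorems 1 and 4 there, give Gaussian expansions for estimators of $a^\top u_k$, where $a$ is an $m$-sparse unit vector. The remainder bound is at least of order
$$m^{1/2}s^{3/2}\eta_n^2\log(pq)/\sqrt n,\qquad s=r+\|L\|_0+\|V\|_0,\quad \eta_n\gtrsim d_1/d_r .$$
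With $\hat\Sigma=X^\top X/n$, the weaker of its two orthogonality assumptions is
$$\sum_{j>k}(d_j^2/d_k)\,|l_j^\top\hat\Sigma l_k|=o(n^{-1/2})\quad\text{for every }k<r. \tag{2}$$
For singular values of constant order, (2) fails even when $X$ has independent standard normal entries. Theorem 7 of that paper reduces $s^{3/2}$ to $s$ by sample splitting, still under orthogonality. SOFARI-R (Zheng, Zhou and Lv, 2025) treats right factors under the same orthogonality and gap assumptions.

Other work covers neighboring problems. Janková and van de Geer (2021) and Laha et al. (2021) debias the leading direction in sparse principal component and canonical correlation analysis. Li et al. (2021) and Agterberg (2026) handle small eigengaps in matrix denoising and principal component analysis, without sparsity or a regression design. Choudhury et al. (2026) study singular subspaces in (1) in fixed dimension, and Ke et al. (2026) study linear functionals of low-rank regression parameters.

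CORFI does not debias one layer at a time. It estimates only the singular subspaces, compresses $C$ to an $(r+1)\times(r+1)$ core, debiases the whole core, and separates the layers last. The table compares the requirements for bounded rank, singular values of constant order, and a design whose sparse eigenvalues are controlled up to order $n/\log p$.

| | SOFARI, full sample | CORFI |
|---|---|---|
| Factor correlations | $o(n^{-1/2})$ | constant order allowed |
| Singular value gap | constant | $\gg n^{-1/2}$ |
| Active features | $s_u^{3/2}\log(pq)\ll\sqrt n$ | $s_u\log p\ll\sqrt n$ |
| Active responses | $s_v^{3/2}\log(pq)\ll\sqrt n$ | $s_v\log q\ll\sqrt n$, or $q\ll n$ |
| Sparse approximate inverse of $\hat\Sigma$ | needed | not needed |
| Consistent estimate of the error covariance | needed | not needed |

Our remainder also involves neither $d_1/d_r$ nor the sparsity of $a$.

Section 2 presents the method. Section 3 gives its asymptotic theory and the lower bounds, and Section 4 discusses what remains open. All proofs are in the Supplementary Material.

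## 2 High-dimensional core-based inference

As in SOFARI, the rank $r$ is known; it may grow with $n$. Let $p,q\ge2$, and let $s_u$ and $s_v$ bound the numbers of nonzero rows of $L$ and $V$. Put
$$N_u=rs_u\log p,\qquad N_v=rs_v\log q,\qquad (\bar X,\bar Y,\bar E)=n^{-1/2}(X,Y,E).$$
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|M\|_{2,1}$ for the sum of the row norms of $M$.

Fix a layer $k$ and deterministic vectors $a\in\mathbb R^p$ and $b\in\mathbb R^q$ of norm at most one. With $A_*=(L,a)$ and $B_*=(V,b)$, the *core* is
$$S_*=A_*^\top CB_*=\begin{pmatrix}D&DV^\top b\\ a^\top LD&a^\top Cb\end{pmatrix}.$$
For a matrix $S$ partitioned in this way, let $(\sigma_j,\alpha_j,\beta_j)$ be the ordered singular triples of its $r\times r$ block $S_{11}$. Define
$$f_u(S)=S_{21}\beta_k,\qquad f_d(S)=\sigma_k,\qquad f_v(S)=\alpha_k^\top S_{12}.$$
At $S_*$ these equal $a^\top u_k$, $d_k$ and $d_kb^\top v_k$. Our target is $\theta=f(S_*)$, where $f$ is any of the three.

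The core is estimated with weights. Let $\mathcal A$ be the set of matrices $(L',a)$ such that $L'$ has $r$ orthonormal columns and at most $s_u$ nonzero rows.

**Definition 1 (Stable weights).** Let $\Lambda\ge1$ and $\varrho\ge0$. A map $Z:\mathcal A\to\mathbb R^{n\times(r+1)}$, not depending on $Y$, is $(\Lambda,\varrho)$-stable if for all $A,A'\in\mathcal A$:

1. $Z(AO)=Z(A)O$ for $O=\operatorname{diag}(O_1,1)$ with $O_1$ orthogonal;
2. $\|Z(A)\|\le\Lambda$ and $\|Z(A)-Z(A')\|_F\le\Lambda\|A-A'\|_F$;
3. $\|\{A-\bar X^\top Z(A)\}^\top x\|\le\varrho\|x\|$ for every $2s_u$-sparse $x$.

Sparse eigenvalue bounds alone guarantee that such weights exist.

**Proposition 1.** Assume Condition 2 of Section 3.1, with constants $\rho_l,\rho_u$ and level $K$. Put $\mu=4\{\rho_u(r+1)/(\rho_lK)\}^{1/2}$ and
$$Z(A)=\bar XM(A),\qquad M(A)\in\arg\min_M\Big\{\tfrac12\|\bar XM\|_F^2-\langle A,M\rangle+\mu\|M\|_{2,1}\Big\}. \tag{3}$$
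Then $Z$ is well defined and stable, with $\Lambda=\max\{1,\sqrt{2/\rho_l}\}$ and $\varrho=\mu\sqrt{2s_u}$.

Program (3) is a group version of the weights of Zhang and Zhang (2014), Javanmard and Montanari (2014) and Athey et al. (2018), in the penalized form used by Chernozhukov et al. (2022). Its Lipschitz dependence on $A$ allows us to evaluate it at an estimated loading without splitting the sample.

Given an initial estimate $\hat L$ of the left singular subspace, put $A=(\hat L,a)$, $Q=A-\bar X^\top Z(A)$, and
$$W=Z(A)+\bar X\hat L(\hat L^\top\hat\Sigma\hat L)^{-1}\hat L^\top Q. \tag{4}$$
The second term makes the balance exact on the span of $\hat L$. Let $W_1$ be the first $r$ columns of $W$, and let $\hat\Pi$ be the projection onto the span of $\bar X\hat L$. The two versions of the method differ only in how they compress the responses.

### 2.1 CORFI under sparse responses

Given a sparse initial estimate $\hat V$ of the right singular subspace, set $F=\bar Y\hat V$ and $\check Y=(F,\bar Yb)$. The estimators are
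$$\hat S=W^\top\check Y,\qquad \hat\theta=f(\hat S),\qquad \hat\nu=\|W\,\nabla f(\hat S)\,\check Y^\top(I-\hat\Pi)\|_F. \tag{5}$$
The gradients are the classical ones. We have $\langle\nabla f_d(S),H\rangle=\alpha_k^\top H_{11}\beta_k$ and
$$\langle\nabla f_u(S),H\rangle=H_{21}\beta_k+\sum_{j\ne k}(S_{21}\beta_j)\frac{\sigma_j\alpha_j^\top H_{11}\beta_k+\sigma_k\alpha_k^\top H_{11}\beta_j}{\sigma_k^2-\sigma_j^2}, \tag{6}$$
and $\nabla f_v$ follows by transposition. The pair $(l_k,v_k)$ is identified only up to a common sign. All results match signs by requiring $l_k^\top\hat L\hat\alpha_k\ge0$, where $\hat\alpha_k$ is computed from $\hat S$.

### 2.2 CORFI under dense responses

If $V$ is dense, projecting onto an estimate of it creates a bias of order $q/(nd_r)$. We avoid this by correcting the trace of the Gram matrix, whose relevance to one-sided singular subspace estimation was shown by Cai and Zhang (2018). Put
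$$\hat\tau=\frac{\|(I-\hat\Pi)\bar Y\|_F^2}{n-r},\qquad \Gamma=\bar Y\bar Y^\top-\hat\tau I_n,\qquad F=\Gamma W_1(W_1^\top\Gamma W_1)^{-1/2}. \tag{7}$$
Then use (5) with this $F$. No estimate of $V$ is needed. Under our conditions, $W_1^\top\Gamma W_1$ is positive definite with probability tending to one.

## 3 Asymptotic properties of CORFI

### 3.1 Technical conditions

The design is fixed except in Section 3.3. Let $0<d\le d_r$, and define the gap
$$g=\min\Big\{d_k,\ \min_{j\ne k}|d_j-d_k|\Big\}.$$
All parameters may vary with $n$. The results hold along arbitrary parameter sequences satisfying the conditions, and hence uniformly. For matrices, $O_p$ refers to the spectral norm.

**Condition 1.** The rows of $E$ are independent $N(0,\Sigma_e)$, with $\|\Sigma_e\|=O(1)$.

**Condition 2.** There are constants $0<\rho_l\le\rho_u$ and an integer $K\ge s_u$ such that $\rho_l\|x\|^2\le\|\bar Xx\|^2\le\rho_u\|x\|^2$ for all $2K$-sparse $x$.

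**Condition 3.** The weights are $(\Lambda,\varrho)$-stable with $\varrho=O(1)$. Moreover $(\hat L,a)\in\mathcal A$ and
$$\|(I-\hat L\hat L^\top)C\|_F=O_p(\epsilon_u),\qquad \sqrt{N_u/n}\le\epsilon_u=o(\min\{1,d\}).$$

**Condition 4.** One of the following holds.

- **(S)** The method of Section 2.1 is used, and $\hat V$ has $r$ orthonormal columns and at most $s_v$ nonzero rows. Also $\|C(I-\hat V\hat V^\top)\|_F=O_p(\epsilon_v)$, where $\sqrt{N_v/n}\le\epsilon_v=o(d)$.
- **(D)** The method of Section 2.2 is used, $\Lambda=O(1)$, and $q=O(nd^2)$.

Only subspaces enter these conditions, so the initial estimate need not separate the layers. Any sufficiently accurate sparse rank-$r$ estimate, such as SOFAR, can be used. The following choice, of the type studied by Bunea et al. (2012), gives the sharp rates.

Let $\tilde C$ minimize $\|Y-XC'\|_F$ over matrices $C'$ of rank at most $r$ with at most $s_u$ nonzero rows. In case (S), also require at most $s_v$ nonzero columns. Let $\hat L$ and, in case (S), $\hat V$ be orthonormal $r$-frames with these sparsity bounds whose spans contain the column and row spaces of $\tilde C$.

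**Proposition 2.** Assume Conditions 1 and 2.

- In case (S), suppose $\gamma:=\{(N_u+N_v)/n\}^{1/2}=o(d)$. Then the error bounds hold with $\epsilon_u=\sqrt{N_u/n}+\gamma^2/d$ and $\epsilon_v=\gamma$.
- In case (D), suppose $q+N_u=O(nd^2)$. Then the error bound holds with $\epsilon_u=\sqrt{N_u/n}$.

### 3.2 Asymptotic theory of CORFI

Write $Z_*=Z(A_*)$, which is deterministic, and
$$R_n=\begin{cases}\varrho\epsilon_u+\Lambda(\epsilon_u^2+\epsilon_v^2)/d&\text{in case (S)},\\ \varrho\epsilon_u+\epsilon_u^2/d+\sqrt{rq}/(nd)&\text{in case (D)}.\end{cases}$$
The first theorem reduces the problem to a small Gaussian matrix model. It needs no gap.

**Theorem 1 (Expansion of the core).** Under Conditions 1–4, there are random orthogonal $r\times r$ matrices $O_1,O_2$ such that
$$\operatorname{diag}(O_1,1)^\top\,\hat S\,\operatorname{diag}(O_2,1)=S_*+Z_*^\top\bar EB_*+O_p(R_n).$$

Let $G=\nabla f(S_*)$. Define the scale $\omega$ of the target as $1+\|L^\top a\|d_k/g$ for $f_u$, as $1$ for $f_d$, and as $1+\|V^\top b\|d_k/g$ for $f_v$. Put
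$$\kappa_n=\sqrt nR_n+\frac{\Lambda^2r}{g\sqrt n}.$$

**Theorem 2 (Inference on $u_k$, $d_k$ and $v_k$).** Assume Conditions 1–4 and $\Lambda\sqrt{r/n}+R_n=o(g)$; the latter holds whenever $\kappa_n\to0$. Then
$$\sqrt n(\hat\theta-\theta)=h+t,\qquad h=\langle G,Z_*^\top EB_*\rangle\sim N(0,\nu^2),\qquad t=O_p(\omega\kappa_n),$$
where $\nu=\|Z_*GB_*^\top\Sigma_e^{1/2}\|_F=O(\Lambda\omega)$.

**Theorem 3 (Variance estimation).** Assume Conditions 1–4, $\Lambda=O(1)$ and $\kappa_n\to0$. Then $\hat\nu-\nu=o_p(\omega)$. If also $\nu\gtrsim\omega$, then $\sqrt n(\hat\theta-\theta)/\hat\nu$ converges in distribution to $N(0,1)$.

Section C gives simple sufficient conditions for $\nu\gtrsim\omega$. The concrete form of our main result is the following.

**Corollary 1.** Assume Condition 1, and Condition 2 with $K\asymp n/\log p$. Use the weights (3) and the initial estimate of Proposition 2. Take version (S) if $N_v\le\sqrt{rq}$, and version (D) otherwise. If
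$$\frac{N_u}{\sqrt n}+\frac{N_u+\min\{N_v,\sqrt{rq}\}}{d_r\sqrt n}+\frac{r}{g\sqrt n}\longrightarrow0, \tag{8}$$
then Theorems 2 and 3 apply, and $\kappa_n$ is at most a constant times the expression in (8).

Gaussian designs with well-conditioned covariance satisfy Condition 2 at this level with probability tending to one. For other designs, one can keep the design assumptions of SOFARI, reading its Condition 2 as a sparse eigenvalue bound, and simply delete (2).

**Corollary 2.** Let $s$ and $\eta_n$ be as in Section 1, and assume Condition 1 and the following.

- The sparse eigenvalues of $\hat\Sigma$ of order $\max\{s_{\max},3s\}$ are bounded away from zero and infinity.
- A matrix $\hat\Theta$, depending only on $X$, has $s_{\max}$-sparse rows of bounded norm, and $\|I-\hat\Theta\hat\Sigma\|_{\max}\lesssim\sqrt{\log p/n}$.
- The ratios $d_{j+1}/d_j$ are bounded away from one, and $r\eta_n^2\sqrt{s\log(pq)/n}=o(d_r)$.

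Let $a$ be an $m$-sparse unit vector, and suppose
$$\bar\kappa_n:=m^{1/2}s^{3/2}\eta_n^2\max\{1,d_k^{-1}\}\log(pq)/\sqrt n\to0.$$
Use version (S) with $Z(A)=\bar X\hat\Theta^\top A$ and the initial estimate of Proposition 2 at $s_u=s_v=s$. Then the expansion of Theorem 2 holds for $a^\top u_k$ with $t=O_p(\bar\kappa_n)$.

### 3.3 Minimax optimality

Fix $r\ge2$ and $k\le r$. Let $2r\le s_u\le p$, $2r\le s_v\le q$ and $0<\delta\le1/4$. Let $\mathcal P$ be the class of models (1) with the following properties.

- The rows of $X$ and $E$ are mutually independent, with laws $N(0,\Sigma)$ and $N(0,\Sigma_e)$. Both covariances have eigenvalues in $[1/2,2]$.
- $C$ has rank $r$, at most $s_u$ nonzero rows and at most $s_v$ nonzero columns. Also $d_r\ge d$ and $g\ge\delta d_k$.

Let $\theta$ be the first coordinate of $u_k$. Define
$$\psi(s,p)=\max_{1\le m\le s}m\log(1+p/m^2),\qquad \mathcal R_n=\frac1{\sqrt n}+\frac{\psi(s_u,p)}n+\frac{\psi(s_u,p)+\psi(s_v,q)}{nd}.$$

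**Theorem 4 (Lower bound).** If $\psi(s_u,p)=o(n)$, there is a constant $c>0$ such that, for large $n$,
$$\inf_{\hat\theta}\sup_{P\in\mathcal P}P\Big(\big||\hat\theta|-|\theta|\big|\ge c\min\{d,\mathcal R_n/\delta\}\Big)\ge\frac13.$$
Every interval covering $|\theta|$ with probability at least $0.95$ throughout $\mathcal P$ has, at some $P\in\mathcal P$, length at least $c\min\{d,\mathcal R_n/\delta\}$ with probability at least $1/2$.

**Corollary 3.** Fix $c_0<1/2$. Suppose that $s_u\le p^{c_0}$, that $s_u\log p=o(n)$, and that either $s_v\le q^{c_0}$ or $s_v\ge\sqrt q$.

1. Suppose $\mathcal R_n=o(\min\{1,\delta d\})$, and also $q=O(nd^2)$ if $s_v\ge\sqrt q$. Then CORFI attains the minimax rate in probability over $\mathcal P$, which is
$$\frac1\delta\left\{\frac1{\sqrt n}+\frac{s_u\log p}n+\frac{s_u\log p+\min\{s_v\log q,\sqrt q\}}{nd}\right\}.$$
2. Suppose $\delta d\sqrt n\to\infty$. Then the parametric rate $1/(\delta\sqrt n)$ is attainable over $\mathcal P$ if and only if
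$$s_u\log p=O(\sqrt n\min\{1,d\})\quad\text{and}\quad\min\{s_v\log q,\sqrt q\}=O(d\sqrt n).$$

If instead $\delta d\sqrt n=O(1)$, Theorem 4 gives an error of order $d$, the size of the factor vector in the least favorable models. Thus, for fixed rank in these regimes, none of the orders in (8) can be improved.

## 4 Discussions

Orthogonality of the latent factors is not needed for inference on the sparse SVD. The actual limits come from three sources: the feature sparsity, the smaller of $s_v\log q$ and $\sqrt q$, and the gap measured on the scale $n^{-1/2}$.

Several questions remain. We assumed Gaussian errors and known rank. Our optimality concerns rates, not variance constants, and we do not claim the best dependence on $r$. For $s_v$ just below $\sqrt q$, the sufficient and necessary thresholds differ by at most a logarithmic factor. Finally, the inference step uses only a convex program and linear algebra, but the initial estimate in Proposition 2 is combinatorial. A faster estimate can be substituted, with its own rates entering through Conditions 3 and 4.

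# Supplementary Material

For a bounded set $\mathcal T$, write $w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}|z^\top t|$, where $z$ is standard normal. Define
$$\mathcal T_0=\{\bar Xx:\|x\|_0\le2s_u,\ \|x\|\le1\},\qquad \mathcal U_0=\{y\in\mathbb R^q:\|y\|_0\le2s_v,\ \|y\|\le1\}.$$
Gaussian concentration and a union bound over supports give $w(\mathcal T_0)\lesssim\sqrt{s_u\log p}$ and $w(\mathcal U_0)\lesssim\sqrt{s_v\log q}$. We use $r\le s_u$, $r\le q$ and $r^2\lesssim N_u$ freely, and put $\Delta=\varrho+\Lambda\epsilon_u/d$. Lemmas 1–4 are in Section B.

## A Proofs of the theorems, propositions and corollaries

### A.1 Proof of Theorem 1

Since the claim is a bound in probability, we may work on an event where the errors in Conditions 3 and 4 are at most constant multiples of $\epsilon_u$ and $\epsilon_v$. By Definition 1, rotating the columns of $\hat L$, $\hat V$ or $F$ changes $\hat S$ only by rotations of the kind allowed in the theorem. It leaves $\hat\theta$ and $\hat\nu$ unchanged. By Lemma 1 we may therefore assume
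$$\|\hat L-L\|_F\lesssim\epsilon_u/d,\qquad\|(\hat L-L)^\top C\|\lesssim\epsilon_u^2/d,$$
and likewise for $\hat V$ in case (S). Let $\mathcal T$ be the set of Lemma 3.

**Step 1: the core with $V$ known.** By (4),
$$\bar X^\top W-A=-Q+\hat\Sigma\hat L(\hat L^\top\hat\Sigma\hat L)^{-1}\hat L^\top Q.$$
Hence $(W^\top\bar X-A^\top)\hat L=0$. Since $\|Q^\top\hat L\|\le\varrho$, every $2s_u$-sparse $x$ satisfies
$$\|(W^\top\bar X-A^\top)x\|\le\varrho\big(1+\sqrt{\rho_u/\rho_l}\big)\|x\|.$$
The matrix $(I-\hat L\hat L^\top)C$ has at most $2s_u$ nonzero rows, so $\|(W^\top\bar X-A^\top)C\|\lesssim\varrho\epsilon_u$. Also $\|(A-A_*)^\top C\|\lesssim\epsilon_u^2/d$. Lemmas 2 and 3 give $(W-Z_*)^\top\bar EB_*=O_p(\Delta\sqrt{N_u/n})$. Adding these bounds,
$$W^\top\bar YB_*=S_*+Z_*^\top\bar EB_*+O_p(\Delta\epsilon_u). \tag{A.1}$$
As $\Delta\epsilon_u\lesssim R_n$, it remains to show that $W^\top F-W^\top\bar YV=O_p(R_n)$, after a rotation of $F$ if necessary.

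**Step 2: case (S).** The difference equals
$$W^\top\bar XL\,DV^\top(\hat V-V)+W^\top\bar E(\hat V-V).$$
The first term is $O(\Lambda\epsilon_v^2/d)$ by Lemma 1. For a unit vector $y$, the vector $(\hat V-V)y$ lies in a constant multiple of $(\epsilon_v/d)\,\mathcal U_0$. By Lemmas 2 and 3, the second term is therefore $O_p\{\Lambda\epsilon_v(\epsilon_u+\epsilon_v)/d\}$. Both terms are $O_p(R_n)$.

**Step 3: the quadratic noise in case (D).** Put $\bar E_\perp=\bar E(I-VV^\top)$ and $\tau=\operatorname{tr}\{(I-VV^\top)\Sigma_e\}/n$. Define
$$\Psi_0=\bar E_\perp\bar E_\perp^\top-\tau I,\qquad\Psi=\Psi_0+(\tau-\hat\tau)I.$$
Because $C=CVV^\top$, we have $\Gamma=\bar YV(\bar YV)^\top+\Psi$. Lemma 2, applied to $E(I-VV^\top)$, gives $Z_*^\top\Psi_0Z_*=O_p(\sqrt{rq}/n)$ and
$$\sup_{t,t'\in\mathcal T}|t^\top\Psi_0t'|=O_p\{(\sqrt{qN_u}+N_u)/n\}=O_p(d\epsilon_u). \tag{A.2}$$
The last equality uses $\sqrt{q/n}+\epsilon_u=O(d)$. Write
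$$W^\top\Psi_0W=Z_*^\top\Psi_0Z_*+(W-Z_*)^\top\Psi_0W+Z_*^\top\Psi_0(W-Z_*).$$
By Lemma 3, this is $O_p(\sqrt{rq}/n+d\Delta\epsilon_u)$.

Next,
$$(n-r)(\hat\tau-\tau)=\|(I-\hat\Pi)\bar YV\|_F^2+\operatorname{tr}\Psi_0-\operatorname{tr}(\hat\Pi\Psi_0).$$
The first term is at most $2\rho_u\|(I-\hat L\hat L^\top)C\|_F^2+2\|\bar EV\|_F^2=O_p(r)$. The second has mean zero and variance $O(q/n)$. By (A.2), the third is $O_p\{r(\sqrt{qN_u}+N_u)/n\}$, which is $O_p(\sqrt q+r)$ because $r^2\lesssim N_u=o(n)$. Therefore
$$\hat\tau-\tau=O_p(\sqrt{rq}/n),\qquad W^\top\Psi W=O_p(dR_n). \tag{A.3}$$

**Step 4: the square root in case (D).** Here $R_n\lesssim\epsilon_u=o(d)$ and $Z_*^\top\bar EB_*=O_p(\sqrt{r/n})=o_p(d)$. Put $M_0=W_1^\top\bar YV$. By (A.1),
$$M_0=D+o_p(d),\qquad W^\top\bar YV=A_*^\top LD+o_p(d).$$
Thus $M_0^{-1}=O_p(1/d)$. Since $DM_0^{-1}=I-(M_0-D)M_0^{-1}$, we also have $W^\top\bar YVM_0^{-1}=O_p(1)$.

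Let $\Xi=W_1^\top\Psi W_1$ and $\Omega=(I+M_0^{-1}\Xi M_0^{-\top})^{1/2}$. By (A.3), $\Omega=I+o_p(1)$. Then $W_1^\top\Gamma W_1=M_0\Omega^2M_0^\top$ is positive definite, and $(W_1^\top\Gamma W_1)^{1/2}M_0^{-\top}\Omega^{-1}$ is orthogonal. After multiplying $F$ on the right by this orthogonal matrix,
$$F=(\bar YV+\Psi W_1M_0^{-\top})\Omega^{-1}. \tag{A.4}$$
Using $\Omega^{-1}-I=-(\Omega^2-I)(I+\Omega)^{-1}\Omega^{-1}$, we get
$$W^\top F-W^\top\bar YV=W^\top\Psi W_1M_0^{-\top}\Omega^{-1}-(W^\top\bar YVM_0^{-1})\,\Xi M_0^{-\top}(I+\Omega)^{-1}\Omega^{-1}.$$
Both terms are $O_p(R_n)$ by (A.3). ∎

### A.2 Proof of Theorem 2

Use the rotations of Theorem 1 and put $H=\hat S-S_*$. Then $\|H\|=O_p(\Lambda\sqrt{r/n}+R_n)=o_p(g)$. Since $L^\top\hat L=I+o_p(1)$, our sign convention selects the branch of Lemma 4 with probability tending to one. That lemma gives
$$\hat\theta-\theta=\langle G,Z_*^\top\bar EB_*\rangle+O_p(\omega R_n)+O_p\{\omega(\Lambda^2r/n+R_n^2)/g\}.$$
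Multiplying by $\sqrt n$ and using $R_n=o(g)$ bounds $t$. The variable $h=\langle Z_*GB_*^\top,E\rangle$ is normal with variance $\nu^2$, and $\|G\|_F\lesssim\omega$ gives $\nu\lesssim\Lambda\omega$.

Finally, if $\kappa_n\to0$, then $\Lambda\sqrt{r/n}\le\Lambda^2r/\sqrt n=o(g)$ and $R_n=o(n^{-1/2})=o(g)$. ∎

### A.3 Proof of Theorem 3

Since $\sqrt n\epsilon_u\gtrsim1$, the assumption $\kappa_n\to0$ forces $\varrho\to0$. Hence $W-Z_*=o_p(1)$ by Lemma 3. Lemma 4 gives $\|\nabla f(\hat S)-G\|_F=o_p(\omega)$. We claim that
$$(I-\hat\Pi)\check Y=\bar EB_*+o_p(1). \tag{A.5}$$
Both $(I-\hat\Pi)\bar XC$ and $\hat\Pi\bar EB_*$ are $O_p(\epsilon_u)$, and $\bar EB_*=O_p(1)$.

In case (S), it remains to note that, by Lemma 2,
$$\bar E(\hat V-V)=O_p\{(1+\epsilon_v)\epsilon_v/d\}=o_p(1).$$

In case (D), by (A.4) it suffices to show $\Psi W_1=o_p(d)$. If $q\ge n$, Lemma 2 on the unit ball gives $\Psi_0=O_p(\sqrt{q/n})$. If $q<n$, Lemmas 2 and 3 give
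$$\|\Psi_0W_1\|\le\|\bar E_\perp\|\,\|\bar E_\perp^\top W_1\|+\tau\|W_1\|=O_p(\sqrt{q/n}+\epsilon_u).$$
Now $\kappa_n\to0$ implies $\sqrt{q/n}=o(d)$, and $\hat\tau-\tau=o_p(d)$ by (A.3). This proves (A.5).

It follows that $\hat\nu=\|Z_*G(\bar EB_*)^\top\|_F+o_p(\omega)$. The square of this norm differs from $\nu^2$ by at most
$$\|Z_*G\|_F^2\,\|B_*^\top(\bar E^\top\bar E-\Sigma_e)B_*\|=O_p(\omega^2r/\sqrt n)=o_p(\omega^2),$$
where we bounded the spectral norm by the Frobenius norm and took second moments. Slutsky's lemma completes the proof. ∎

### A.4 Proof of Theorem 4

We use sparse mixtures as in Ingster et al. (2010) and Collier et al. (2017). Alternative (b) below uses the covariance perturbation of Cai and Guo (2017). The perturbations are arranged to rotate two neighboring layers.

**The null.** Take $\Sigma=I$, $\Sigma_e=I$, and a diagonal $C_0$ whose first two entries are $\lambda_1$ and $\lambda_2=4d$.

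- If $k=1$, put $\lambda_1=(1-2\delta)\lambda_2$, and set the next $r-2$ entries equal to $d$.
- If $k\ge2$, put $\lambda_1=(1+2\delta)\lambda_2$, set the next $k-2$ entries equal to $8d$, and set the following $r-k$ equal to $d$.

In both cases $\lambda_2$ is the $k$th singular value and $\theta=0$. For one observation $(x,y)$, put $\varepsilon=y-C_0^\top x$, and let $z$ be the last $p-r$ coordinates of $x$.

**The alternatives.** Let $c_1$ be a small constant. Put $\psi_u=\psi(s_u-r,p-r)$ and $\psi_v=\psi(s_v-r,q-r)$. Because $s_u,s_v\ge2r$, these have the same orders as $\psi(s_u,p)$ and $\psi(s_v,q)$.

Let $\xi$ have $m$ entries equal to $\sqrt{\zeta/m}$ on a uniformly random support, and zeros elsewhere. In (b) and (c), $\xi\in\mathbb R^{p-r}$ and $m$ attains the maximum defining $\psi_u$. In (d), $\xi\in\mathbb R^{q-r}$ and $m$ attains the maximum defining $\psi_v$.

(a) Change $C_{12}$ to $t=c_1\min\{n^{-1/2},\delta d\}$.

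(b) For $d\ge1$, let $\zeta=c_1\min\{\psi_u/n,\delta d\}$. Keep $(x,\varepsilon)$ Gaussian with identity covariance, except that $\operatorname{cov}(z,x_1)=\operatorname{cov}(z,\varepsilon_2)=\xi/\sqrt2$. Regressing $\varepsilon_2$ on $x$ gives $C_{12}=t:=-\zeta/(2-\zeta)$, and puts $(1-t)\xi/\sqrt2$ in the last $p-r$ entries of column 2.

(c) Let $\zeta=c_1\min\{\psi_u/n,\delta d^2\}$. Proceed as in (b), but with $\operatorname{cov}(z,\varepsilon_1)=\operatorname{cov}(z,\varepsilon_2)=\xi/\sqrt2$ instead. This puts $\xi/\sqrt2$ in the last $p-r$ entries of columns 1 and 2.

(d) Let $\zeta=c_1\min\{\psi_v/n,\delta d^2\}$. Keep $\Sigma=I$ and $\Sigma_e=I$, and put $\xi^\top/\sqrt2$ in the last $q-r$ entries of rows 1 and 2.

**Membership and separation.** Each alternative has rank $r$ and obeys the sparsity bounds. In (b) and (c), $\zeta\to0$, so the covariance constraints hold for large $n$.

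Consider the leading $2\times2$ block of $C^\top C$ in (a)–(c), and of $CC^\top$ in (d). It equals $\operatorname{diag}(\lambda_1^2,\lambda_2^2)+\Upsilon$ with $\|\Upsilon\|\lesssim c_1\delta d^2$, and the rest of that Gram matrix is unchanged. The singular values therefore move by $O(c_1\delta d)$. Since $|\lambda_1-\lambda_2|=8\delta d$, all alternatives lie in $\mathcal P$ when $c_1$ is small.

Let $(\sin\phi,\cos\phi)$, with $|\phi|<\pi/4$, be the eigenvector of this block for $d_k^2$. Then
$$\tan2\phi=\frac{2\Upsilon_{12}}{\lambda_2^2-\lambda_1^2+\Upsilon_{22}-\Upsilon_{11}},\qquad\text{so}\qquad|\sin\phi|\asymp\frac{|\Upsilon_{12}|}{\delta d^2}.$$
In (a) and (b), $\Upsilon_{12}=\lambda_1t$. The first row of the eigenvector equation gives $\theta=\lambda_1\sin\phi+t\cos\phi=d_k^2\sin\phi/\lambda_1$, so $|\theta|\asymp|t|/\delta$. In (c) and (d), $\Upsilon_{12}=\zeta/2$, and $\theta$ equals $\lambda_1\sin\phi$ and $d_k\sin\phi$ respectively. So $|\theta|\asymp\zeta/(\delta d)$.

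In each case $|\theta|$ does not depend on the support of $\xi$. The largest of these values is at least a constant times $\min\{d,\mathcal R_n/\delta\}$. When $d<1$, the term supplied by (b) is dominated by the one supplied by (c).

**Indistinguishability.** In (a), the Kullback–Leibler divergence from the null is $nt^2/2\le c_1^2/2$.

In (b) and (c), after an orthogonal change of variables, $z$ has covariance $\xi$ with a single standard normal variable, and everything else is independent. Let $\xi'$ be an independent copy of $\xi$. A Gaussian integral shows that the chi-squared divergence of the mixture from the null satisfies
$$1+\chi^2=\mathbb E(1-\xi^\top\xi')^{-n}\le\mathbb E\exp(2n\xi^\top\xi').$$
In (d), condition on $X$, whose first two columns are $X_1,X_2$. Then $1+\chi^2=\mathbb E\exp(\|X_1+X_2\|^2\xi^\top\xi'/2)$. This obeys the same bound on the event $\|X_1+X_2\|^2\le4n$, whose probability tends to one.

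Let $p'$ be the dimension of $\xi$. The overlap of the two supports is hypergeometric, and its moment generating function is at most that of the binomial law with parameters $(m,m/p')$ (Hoeffding, 1963, Theorem 4). For $2c_1\le1$,
$$\mathbb E\exp(2n\xi^\top\xi')\le\exp\Big[\frac{m^2}{p'}\big\{(1+p'/m^2)^{2c_1}-1\big\}\Big]\le e^{2c_1}.$$
So for small $c_1$ and large $n$, each alternative mixture is within total variation $1/3$ of the null. The two errors of any test then sum to at least $2/3$, which proves the first claim. Under the null, a valid interval contains both $0$ and the alternative value of $|\theta|$ with probability at least $0.9-1/3$. This proves the second. ∎

### A.5 Proof of Proposition 1

As in Candès et al. (2006), sort the rows of any $M$ by decreasing norm and split them into blocks $M^0,M^1,\dots$ of $K$ rows. Then $\sum_{j\ge1}\|M^j\|_F\le\|M\|_{2,1}/\sqrt K$. Condition 2 gives
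$$\sqrt{\rho_l}\,\|M^0\|_F\le\|\bar XM\|_F+\sqrt{\rho_u}\sum_{j\ge1}\|M^j\|_F.$$
Since $\|A\|_F\le\sqrt{r+1}$, it follows that
$$\langle A,M\rangle\le\sqrt{(r+1)/\rho_l}\,\|\bar XM\|_F+\tfrac\mu2\|M\|_{2,1}. \tag{A.6}$$
The objective in (3) is therefore coercive, and a minimizer $M$ exists. The fitted value $Z=\bar XM$ is unique by strict convexity. The objective is invariant under $(A,M)\mapsto(AO,MO)$, which gives property 1.

By optimality, the rows of $Q=A-\bar X^\top Z$ satisfy $\|Q_j\|\le\mu$, with $Q_j=\mu M_j/\|M_j\|$ whenever $M_j\ne0$. The first fact gives property 3. The second gives $\|Z\|_F^2+\mu\|M\|_{2,1}=\langle A,M\rangle$, so $\|Z\|_F\le\sqrt{(r+1)/\rho_l}$ by (A.6).

If $J$ were a set of $K$ nonzero rows of $M$, then
$$\mu\sqrt K=\|Q_J\|_F\le\sqrt{r+1}+\sqrt{\rho_u}\,\|Z\|_F\le\mu\sqrt K/2,$$
which is impossible. Hence every minimizer has fewer than $K$ nonzero rows.

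Let $M'$ be a minimizer for $A'$, and put $Z'=\bar XM'$. Monotonicity of the subdifferential and Condition 2 give
$$\|Z-Z'\|_F^2\le\langle A-A',M-M'\rangle\le\rho_l^{-1/2}\|A-A'\|_F\|Z-Z'\|_F.$$
Finally, $M^\top Q$ is positive semidefinite. So for every $y$,
$$\|Zy\|^2\le(My)^\top Ay\le\rho_l^{-1/2}\|Zy\|\,\|Ay\|.$$
Since $\|A\|\le\sqrt2$, property 2 follows. ∎

### A.6 Proof of Proposition 2

By Lemma 2,
$$m_0:=\sup_{t\in\mathcal T_0,\,y\in\mathcal U_0}|t^\top\bar Ey|=O_p(\gamma/\sqrt r),\qquad m_1:=\sup_{t\in\mathcal T_0}\|t^\top\bar EV\|=O_p\big(\sqrt{N_u/(rn)}\big).$$

**Case (S).** The matrix $H=\tilde C-C$ has rank at most $2r$, at most $2s_u$ nonzero rows and at most $2s_v$ nonzero columns. Optimality and the SVD of $H$ give
$$\rho_l\|H\|_F^2\le2\langle\bar XH,\bar E\rangle\le2\sqrt{2r}\,m_0\|H\|_F.$$
Thus $\|C(I-\hat V\hat V^\top)\|_F\le\|H\|_F=O_p(\gamma)$. By Lemma 1 we may assume $\|\hat V-V\|=O_p(\gamma/d)=o_p(1)$.

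Now compare $\tilde C$ with the feasible matrix $C\hat V\hat V^\top$. This gives
$$\rho_l\|H\hat V\|_F^2\le2\langle\bar XH\hat V,\bar E\hat V\rangle\le2\sqrt r\,\|H\hat V\|_F\,(m_1+m_0\|\hat V-V\|).$$
So $\|H\hat V\|_F=O_p(\sqrt{N_u/n}+\gamma^2/d)$. To finish, note that
$$(I-\hat L\hat L^\top)CV(V^\top\hat V)=-(I-\hat L\hat L^\top)H\hat V,\qquad V^\top\hat V=I+o_p(1).$$

**Case (D).** We use a curvature argument in the style of Vu and Lei (2013). Let $\Pi$ be the projection onto the span of $\bar XL$, and put $e=\|(I-\hat\Pi)\bar XC\|_F$. The fit $\Pi\bar Y$ is feasible, so $\langle\hat\Pi-\Pi,\bar Y\bar Y^\top\rangle\ge0$. Expanding and using $\operatorname{tr}(\hat\Pi-\Pi)=0$,
$$e^2\le2\big|\langle(I-\hat\Pi)\bar XCV,\bar EV\rangle\big|+\big|\langle\hat\Pi-\Pi,\ \bar E\bar E^\top-n^{-1}\operatorname{tr}(\Sigma_e)I\rangle\big|.$$
The first term is $O(\sqrt r\,m_1e)$.

For the second, $\hat\Pi-\Pi$ has rank at most $2r$, and the unit vectors in its range lie in $\rho_l^{-1/2}\mathcal T_0$. Its Frobenius norm is $\sqrt2\|(I-\hat\Pi)\Pi\|_F\lesssim e/d$. By Lemma 2, the second term is at most
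$$e\cdot O_p\{(\sqrt{qN_u}+N_u)/(nd)\}=e\cdot O_p(\sqrt{N_u/n}).$$
Hence $e=O_p(\sqrt{N_u/n})$. Finally, Condition 2 gives
$$\|(I-\hat L\hat L^\top)C\|_F=\min_B\|C-\hat LB\|_F\le\rho_l^{-1/2}\min_B\|\bar X(C-\hat LB)\|_F=\rho_l^{-1/2}e.\qquad∎$$

### A.7 Proofs of Corollaries 1–3

**Corollary 1.** Take $d=d_r$. Proposition 1 gives $\Lambda=O(1)$ and $\varrho\lesssim\sqrt{N_u/n}$. Condition (8) implies $d\sqrt n\to\infty$ and $N_u/n=o(\min\{1,d^2\})$. It also implies $\gamma=o(d)$ and $\gamma^2/d\to0$ in case (S), and $q=o(nd^2)$ in case (D). Proposition 2 therefore verifies Conditions 3 and 4, with
$$R_n\lesssim\frac{N_u}n+\frac{N_u+N_v}{nd}\ \ \text{in case (S)},\qquad R_n\lesssim\frac{N_u}n+\frac{N_u+\sqrt{rq}}{nd}\ \ \text{in case (D)}. \tag{A.7}$$
This gives the bound on $\kappa_n$.

**Corollary 2.** With these weights, $\hat\theta$, $\theta$ and $h$ are linear in $a$. So we may replace $a$ by $a/\sqrt m$, for which $\|a\|_1\le1$, and multiply the remainder by $\sqrt m$ at the end.

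The assumptions give $\|\bar X\hat\Theta^\top x\|\lesssim\|x\|_1$ for all $x$. Together with the entrywise bound on $I-\hat\Theta\hat\Sigma$, this makes the weights stable with $\Lambda\lesssim\sqrt s$ and $\varrho\lesssim s\sqrt{\log p/n}$. The ratio condition gives $g\asymp d_k$ and $d_1/d_r\gtrsim r$. Hence $\omega=O(1)$, $r\lesssim\eta_n^2$ and $r/d_r\lesssim\eta_n^2/d_k$.

Proposition 2 permits $\epsilon_u=\epsilon_v=\sqrt{rs\log(pq)/n}$, which is $o(\min\{1,d_r\})$. Then
$$\kappa_n\lesssim rs^{3/2}\max\{1,d_r^{-1}\}\log(pq)/\sqrt n\lesssim\bar\kappa_n/\sqrt m,$$
and Theorem 2 applies.

**Corollary 3.** We have $\psi(s,p)\asymp s\log p$ for $s\le p^{c_0}$, and $\psi(s,p)\asymp\sqrt p$ for $s\ge\sqrt p$. The lower bounds follow from Theorem 4.

For the upper bounds, recall that the singular values of an $n\times m$ standard Gaussian matrix lie in $\sqrt n\pm(\sqrt m+u)$ with probability at least $1-2e^{-u^2/2}$. A union bound over supports shows that Condition 2 holds with probability tending to one, uniformly over $\mathcal P$. The constants are $\rho_l=1/4$, $\rho_u=4$ and $K=\lfloor c'n/\log p\rfloor$ for a small $c'$.

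Condition on such an $X$. The hypotheses of part 1 imply Conditions 3 and 4 through Propositions 1 and 2, and (A.7) gives $R_n\lesssim\mathcal R_n=o(g)$. Theorem 2, with $\omega\le1+1/\delta$, yields $\hat\theta-\theta=O_p(\mathcal R_n/\delta)$. The two conditions in part 2 are equivalent to $\mathcal R_n=O(n^{-1/2})$, and when they hold part 1 applies. ∎

## B Some key lemmas and their proofs

### B.1 Lemma 1 and its proof

This is a weighted form of a familiar fact about Procrustes alignment; see Abbe et al. (2020).

**Lemma 1.** If $\|(I-\hat L\hat L^\top)C\|_F\le\epsilon$, then some orthogonal $O$ satisfies
$$\|\hat LO-L\|_F\le\sqrt2\,\epsilon/d,\qquad\|(\hat LO-L)^\top C\|\le\epsilon^2/d.$$
The same statement holds for $(\hat V,V,C^\top)$.

*Proof.* Put $J=(I-\hat L\hat L^\top)L$. Then $\|JD\|_F\le\epsilon$ and $\|J\|_F\le\epsilon/d$. By polar decomposition, choose $O$ so that $P=O^\top\hat L^\top L$ is symmetric and positive semidefinite. Then $P^2=I-J^\top J$, so $I-P=(I+P)^{-1}J^\top J$. Consequently
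$$\|\hat LO-L\|_F^2=2\operatorname{tr}(I-P)\le2\|J\|_F^2,\qquad\|(\hat LO-L)^\top C\|=\|(I-P)D\|\le\|J\|\,\|JD\|.\qquad∎$$

### B.2 Lemma 2 and its proof

**Lemma 2.** Assume Condition 1. Let $\mathcal T\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^q$ be deterministic sets contained in balls of radius $O(1)$ about the origin. Then
$$\mathbb E\sup_{t\in\mathcal T,\,y\in\mathcal U}|t^\top Ey|\lesssim w(\mathcal T)+w(\mathcal U),$$
$$\mathbb E\sup_{t,t'\in\mathcal T}\big|t^\top\{EE^\top-\operatorname{tr}(\Sigma_e)I\}t'\big|\lesssim\sqrt q\,w(\mathcal T)+w(\mathcal T)^2.$$

*Proof.* The first bound is Chevet's inequality (Vershynin, 2018, Theorem 8.7.1), applied to $\pm\mathcal T$ and $\Sigma_e^{1/2}\mathcal U$, together with $w(\Sigma_e^{1/2}\mathcal U)\le\|\Sigma_e\|^{1/2}w(\mathcal U)$.

For the second, polarization reduces the claim to $t=t'$, with $\mathcal T\pm\mathcal T$ in place of $\mathcal T$. Let $\lambda_j$ be the eigenvalues of $\Sigma_e$. The process equals $\sum_j\lambda_j\{(z_j^\top t)^2-\|t\|^2\}$ for independent standard normal vectors $z_j$. The expected supremum of its absolute value is convex in each $\lambda_j$, and by Jensen's inequality it is smallest at $\lambda_j=0$. It is therefore nondecreasing in each $\lambda_j$, and it suffices to treat $\Sigma_e=I$.

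In that case, the matrix deviation inequality (Liaw et al., 2017) states that, with probability at least $1-2e^{-u^2}$,
$$\mathcal D:=\sup_{t\in\mathcal T}\big|\|E^\top t\|-\sqrt q\,\|t\|\big|\lesssim w(\mathcal T)+u\sup_{t\in\mathcal T}\|t\|.$$
Since $\sup_t\|t\|\lesssim w(\mathcal T)$, this gives $\mathbb E\mathcal D^2\lesssim w(\mathcal T)^2$. Now use $\big|\|E^\top t\|^2-q\|t\|^2\big|\le\mathcal D^2+2\sqrt q\,\|t\|\mathcal D$. ∎

### B.3 Lemma 3 and its proof

This lemma replaces sample splitting.

**Lemma 3.** Assume Conditions 2 and 3, and let $\eta=c\,\epsilon_u/d$ for a constant $c$. There is a deterministic set $\mathcal T\supset\rho_l^{-1/2}\mathcal T_0$, of radius $O(1)$ and with $w(\mathcal T)\lesssim\sqrt{N_u}$, with the following property. Whenever $\|\hat L-L\|_F\le\eta$ and $\|y\|\le1$,
$$(W-Z_*)y\in\Delta\mathcal T,\qquad Z_*y\in\Lambda\mathcal T,\qquad Wy\in\Lambda\mathcal T.$$

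*Proof.* Put $\mathcal T_1=\{Z_*y/\Lambda:\|y\|\le1\}$, so that $w(\mathcal T_1)\le\sqrt{r+1}$. Also put
$$\mathcal T_2=\Big\{\frac{\{Z(A')-Z_*\}y}{\Lambda\eta}:\ A'\in\mathcal A,\ \|A'-A_*\|_F\le\eta,\ \|y\|\le1\Big\}.$$
By Definition 1, $\mathcal T_2$ is symmetric and has radius at most one. Its points indexed by $(A',y')$ and $(A'',y'')$ are at distance at most $\|A'-A''\|_F/\eta+\|y'-y''\|$.

By the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11), a centered Gaussian process with smaller increments has a smaller expected supremum. With $\mathcal G$ a standard Gaussian $p\times(r+1)$ matrix, this gives
$$w(\mathcal T_2)\le\sqrt2\Big\{\mathbb E\sup_{A'}\langle\mathcal G,A'-A_*\rangle/\eta+\sqrt{r+1}\Big\}.$$
The matrix $A'-A_*$ has at most $2s_u$ nonzero rows. So the expectation is at most $\mathbb E\max_{|J|\le2s_u}\|\mathcal G_J\|_F\lesssim\sqrt{s_ur+s_u\log p}\lesssim\sqrt{N_u}$.

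Since $\|\hat L^\top Q\|\le\varrho$, equation (4) gives
$$(W-Z_*)y\in\Lambda\eta\,\mathcal T_2+(\varrho/\rho_l)\,\mathcal T_0.$$
Each $\mathcal T_i$ is closed under multiplication by scalars in $[0,1]$, and $\Delta=O(\Lambda)$. A sufficiently large constant multiple of $\mathcal T_0+\mathcal T_1+\mathcal T_2$ therefore has all the required properties. ∎

### B.4 Lemma 4 and its proof

**Lemma 4.** For $\|H\|\le g/16$, define $f(S_*+H)$ using the sign for which the $k$th coordinate of $\alpha_k$ is positive. Then, with absolute constants, for all $H'$,
$$|\langle G,H'\rangle|\lesssim\omega\|H'\|,\qquad|\langle\nabla f(S_*+H)-G,H'\rangle|\lesssim\omega\|H\|\,\|H'\|/g,$$
$$|f(S_*+H)-f(S_*)-\langle G,H\rangle|\lesssim\omega\|H\|^2/g.$$
In particular, $\|G\|_F\lesssim\omega$ and $\|\nabla f(S_*+H)-G\|_F\lesssim\omega\|H\|/g$.

*Proof.* Allow complex $H$ with $\|H\|<g/8$, and take transposes without conjugation. Put
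$$\mathcal S(H)=\begin{pmatrix}0&D+H_{11}\\(D+H_{11})^\top&0\end{pmatrix}.$$
The eigenvalue $d_k$ of $\mathcal S(0)$ is simple and at distance at least $g$ from the others. Its eigenvector is $e=(e_k^\top,e_k^\top)^\top/\sqrt2$, where $e_k$ is the $k$th coordinate vector.

Let $P(H)$ be the Riesz projection for the circle of radius $g/2$ about $d_k$. It is holomorphic in $H$, and the resolvent identity gives $\|P(H)-P(0)\|\le8\|H\|/(3g)<1/3$. Thus $P(H)$ has rank one. Its eigenvalue $\sigma$ is holomorphic, and $|\sigma-d_k|\le\|H\|$ because $\mathcal S(0)$ is real symmetric.

Define $(\alpha^\top,\beta^\top)^\top=\sqrt2\,P(H)e/\{e^\top P(H)e\}^{1/2}$. These vectors are holomorphic and satisfy
$$\|\alpha-e_k\|+\|\beta-e_k\|\lesssim\|H\|/g.$$
For real $H$, $(\sigma,\alpha,\beta)$ is the $k$th singular triple of $D+H_{11}$, with the stated sign.

From $(D+H_{11})\beta=\sigma\alpha$ and $g\le d_k$,
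$$\|D\beta-d_ke_k\|=\|\sigma\alpha-d_ke_k-H_{11}\beta\|\lesssim d_k\|H\|/g.$$
This is the step that avoids any dependence on $d_1$. Since
$$f_u(S_*+H)-f_u(S_*)=a^\top L(D\beta-d_ke_k)+H_{21}\beta,$$
this difference extends holomorphically to the ball $\|H\|<g/8$ and is $O(\omega g)$ there. The same holds for $f_d$, and for $f_v$ by transposition.

Cauchy's estimates now bound the first and second derivatives on $\|H\|\le g/16$, in directions of unit spectral norm, by $O(\omega)$ and $O(\omega/g)$. Taylor's theorem gives the claims. ∎

## C Additional technical details

**Nondegeneracy of the variance.** Suppose $\lambda_{\min}(\Sigma_e)\gtrsim1$, $\varrho\to0$ and $\|a\|_0\le s_u$. For any $y$, the vector $x=A_*y$ is $2s_u$-sparse. Property 3 of Definition 1 gives
$$\|x\|^2\le x^\top\bar X^\top Z_*y+\varrho\|x\|\|y\|,\qquad\text{so}\qquad\|A_*y\|\le\sqrt{\rho_u}\,\|Z_*y\|+\varrho\|y\|.$$
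Applying this to the columns of $GB_*^\top$ yields $\|A_*GB_*^\top\|_F\lesssim\nu+o(\omega)$.

For $f_d$ the left side equals one, so $\nu\gtrsim\omega$. For $f_u$, put $a_j=a^\top l_j$. Then (6) gives
$$\|A_*GB_*^\top\|_F^2=\|a\|^2-\sum_{j\ne k}a_j^2+\sum_{j\ne k}a_j^2\,\frac{d_k^2(d_k^2+d_j^2)}{(d_k^2-d_j^2)^2}. \tag{C.1}$$
So for a unit vector $a$, we have $\nu\gtrsim\omega$ in either of the following cases:

- $g\asymp d_k$, and $\sum_{j<k}a_j^2$ is bounded away from one;
- $|a_j|\gtrsim1$ for a layer $j$ with $|d_j-d_k|=g$.

The same holds for $f_v$, with $(b,V)$ in place of $(a,L)$.

**Relation to the SOFARI variances.** If $\hat\Sigma=I$, $\Sigma_e=I$ and $Z(A)=\bar XA$, then $\nu^2$ equals (C.1), which is the Cramér–Rao bound for $a^\top u_k$. For example, $r=k=2$, $a=l_1$ and $d_1^2=2d_2^2$ give $\nu^2=3$. This agrees with Theorem 1 of Zheng, Zhou, Fan and Lv (2025). The variance displayed in their Theorem 4 omits the layers $j<k$ and equals $1$ in this example, so it cannot be the limiting variance of a regular estimator there. Our leading term retains those layers, and none of our proofs uses that theorem.
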